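\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\Rl{\mathbb{R}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}\,}
\def\Ind{\mathbb{I}}
\def\Hb{\mathbb{H}}
\def\X{\mathcal{X}}
\def\Cf{\mathcal{C}}
\def\Gf{\mathcal{G}}
\def\eps{\varepsilon}
\def\hth{\hat\theta}
\def\tv{{\rm tv}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Nonasymptotic reduction of Markov chain inference\\
to independent sampling, without the logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the regeneration times of a Doeblin chain can be identified, its trajectory yields independent draws from the stationary distribution $\pi$ at a constant cost per draw. When they cannot, the general substitute is thinning, which loses a factor $\log r$ for $r$ draws. We show that inference does not have to pay this factor. For an \emph{arbitrary} function $F$ of $r$ variables we construct an estimator of $\pi^{\otimes r}F$ from one run, using no information about the kernel. After $n$ steps of a chain with mixing time $t$ it satisfies the error bound of a perfect sample of size $n/t$, up to an absolute constant and an exponentially small probability. Hence every testing problem about $\pi$, and every estimation problem with a Hilbert norm loss, that can be solved with $r$ independent draws can be solved with $O(rt)$ steps. The result covers uniformly ergodic chains and reversible geometrically ergodic chains. The estimator evaluates $F$ exponentially many times. We prove that this is unavoidable, and that the factor $\log r$ is necessary for producing the $r$ draws themselves.
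\end{abstract}

\section{Introduction}\label{sec_intro}

Let $\pi$ be a probability distribution on a Polish space $\X$, accessible only through a trajectory $X_0,\dots,X_{n-1}$ of a Markov chain with kernel $P$ and stationary distribution $\pi$. For a Borel function $F$ on $\X^r$ we wish to estimate
\begin{equation}\label{eq_theta}
 \theta:=\pi^{\otimes r}F=\Ex F(Z_1,\dots,Z_r),\qquad Z_1,\dots,Z_r\ \text{i.i.d. from }\pi .
\end{equation}
For $r=1$ this is the usual problem of Markov chain Monte Carlo (MCMC). We are interested in large $r$, because $F$ can then be the output of any procedure designed for $r$ independent observations. For example, if $F$ is a test, then $\theta$ is its rejection probability, and a rough estimate of $\theta$ decides the hypothesis. Write $\sigma_F^2$ for the variance of $F(Z_1,\dots,Z_r)$.

Suppose first that the Doeblin condition holds:
\begin{equation}\label{eq_doeblin}
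 P(x,\cdot)\ge\beta\nu(\cdot)\qquad\text{for all }x\in\X,
\end{equation}
where $\beta>0$ and $\nu$ is a probability measure. {\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN} compared several simulation schemes under \eqref{eq_doeblin}. Their best bound is for the \emph{perfect sampler}, which retains only the states that precede the regenerations of the split chain \cite{Num}. These states are i.i.d.\ from $\pi$ (see also \cite{Wil,HobRob}), and $n$ steps produce about $\beta n$ of them. Averaging $F$ over disjoint groups of $r$ such states gives a mean square error (MSE) of about
\begin{equation}\label{eq_perfect}
 \frac{r\,\sigma_F^2}{\beta n}.
\end{equation}
This works for every $F$, but the regeneration times must be identified. The recipe of \cite{Myk} requires the transition density and an explicit minorization. Neither is available if the chain is a black box or an observed time series.

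Without regeneration times, the general method is to thin the trajectory, or to cut it into blocks as in \cite{Yu}. If $t$ is the mixing time, gaps of order $t\log r$ make $r$ states jointly close to independent, so the cost is of order $rt\log r$. Better results have been obtained for particular kinds of functionals. For linear ones there are sharp inequalities for the ergodic average, also in Hilbert space \cite{Pau,NRR,Kach}. There is a theory of $U$-statistics of \emph{fixed} order \cite{Yos,BC,FMPV,DCL}. Some nonlinear problems, such as estimation of the missing mass \cite{PMT}, have been treated by estimators designed for them. We know of no earlier method which applies to an arbitrary $F$ and improves on the order $rt\log r$. As we shall see, the ordinary $U$-statistic does not, and no method that first extracts a sample from the trajectory can.

We introduce an estimator $\hth_n$ which depends only on $F$ and on the trajectory. We prove that, with an absolute constant $C$,
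\begin{equation}\label{eq_intro}
 \Pr(|\hth_n-\theta|\ge\eps)\le 3C\,\frac{rt\,\sigma_F^2}{n\eps^2}+e^{-n/(65t)}
 \qquad\text{for } n\ge Crt .
\end{equation}
Under \eqref{eq_doeblin} we can take $t=2/\beta$, so that \eqref{eq_intro} matches \eqref{eq_perfect}. Nothing is assumed about $F$ except $\sigma_F^2<\infty$. In particular, $F$ may behave arbitrarily badly on tuples which contain two dependent states. For estimating \eqref{eq_theta} to a given precision, therefore, the guarantee of the perfect sampler can be had without regeneration times, at the price of a constant factor.

The idea can be seen for $r=2$ and symmetric $F$. We guess where the chain has regenerated and evaluate $F$ only at times separated by guessed regenerations. Since the guess must be chosen by looking at the data, it can bias the result. However, in the signed combination
\begin{equation}\label{eq_three}
 F(X_{S_1},X_{S_2})+F(X_{S_1},X_{S_3})-F(X_{S_2},X_{S_3})
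\end{equation}
the linear part of $F$ enters only through $X_{S_1}$. We can choose $S_1$ uniformly, regardless of the guess, and use the guess only for $S_2$ and $S_3$. For general $r$ we construct signed weights for which the component of $F$ of degree $d$ sees the guess only at the resolution $n/d$. There are only $e^{O(d)}$ possibilities at this resolution, while the variance of the component carries a factor $O(rt/n)^d$. So we can control all correct guesses simultaneously. The weights come from repeated Taylor expansion, a device also used for higher order influence functions \cite{RLTV}. The final choice among the guesses is a consistency check of the kind familiar in robust statistics, cf.\ \cite{SCV}.

Our results concern the number of steps of the chain. The constant $C$ is large, and computing $\hth_n$ takes time at least exponential in $r$, so we do not propose it as a practical algorithm.

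The paper is organized as follows. Section \ref{sec_hidden} gives the setting and a substitute for regeneration times, which is used only in the analysis. The estimator is constructed in Section \ref{sec_constr}, and its error is bounded in Section \ref{sec_general}. In Section \ref{sec_conf} we derive tests and confidence sets. Section \ref{sec_doeblin} treats Doeblin chains. There we determine the order of the run length needed for every testing problem and prove the two lower bounds announced in the abstract. In Section \ref{sec_drift} we consider a geometric drift condition and show that neither half of our mixing assumption can be dropped.

\section{Hidden Regenerations}\label{sec_hidden}

The chain is stationary unless stated otherwise. We allow $F$ to take values in a separable Hilbert space $\Hb$ with norm $|\cdot|$, and put $\sigma_F^2:=\pi^{\otimes r}|F-\theta|^2$. The symbol $\|\cdot\|_2$ denotes both $L^2$ norms and operator norms on $L^2(\pi)$. The distance $\|\cdot\|_\tv$ is the supremum over sets. Let
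\[
 \rho_k:=\|P^k-\pi\|_2,\qquad b_k:=\|{\rm Law}(X_0,X_k)-\pi\otimes\pi\|_\tv
\]
be the coefficients of maximal correlation and of absolute regularity.

\begin{ass}[Mixing]\label{as_mix}
There is a number $t\ge1$ such that
\[
 \max(\rho_k,b_k)\le e^{1-k/t}\qquad\text{for all }k\ge1 .
\]
\end{ass}

We do not assume reversibility. Values of $t$ for the usual classes of chains are given in Sections \ref{sec_doeblin} and \ref{sec_drift}. Since $\rho_k\le1$, we have $\sum_{k\ge1}\rho_k\le\int_0^\infty\min(1,e^{1-x/t})\,{\rm d}x=2t$. Summing covariances in an orthonormal basis of $\Hb$, we get
\begin{equation}\label{eq_var}
 \Ex\Big|\frac1\ell\sum_{i=0}^{\ell-1}f(X_i)\Big|^2\le\frac{5t}{\ell}\,\|f\|_2^2
 \qquad\text{if }f:\X\to\Hb,\ \pi f=0 .
\end{equation}

Throughout the paper
\[
 C:=2^{32},\qquad J:=\lceil\log_2r\rceil ,
\]
and the estimator is defined for run lengths $n$ divisible by $2^{J+4}$. This can always be arranged by discarding fewer than $32r$ steps.

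For $j=1,\dots,J$ divide $\{0,\dots,n-1\}$ into $2^{j+3}$ consecutive intervals of equal length, called the \emph{cells of level $j$}. These partitions are nested. We write $B<B'$ if the cell $B$ lies entirely to the left of $B'$, and $X_B:=(X_i)_{i\in B}$.

By the Hahn decomposition, for each $h\ge1$ there is a Borel set $G_h\subseteq\X^2$ such that ${\rm Law}(X_0,X_h)\le2\,\pi\otimes\pi$ on $G_h$, while the reverse inequality holds on its complement. It follows that
\begin{equation}\label{eq_bad}
 \Pr\big((X_0,X_h)\notin G_h\big)\le 2\big[{\rm Law}(X_0,X_h)-\pi\otimes\pi\big](G_h^c)\le 2b_h .
\end{equation}
Call a cell $\{s,\dots,s+2h-1\}$ \emph{good} if $(X_s,X_{s+h})\in G_h$, and \emph{bad} otherwise. Let $\Gf$ be the random family of all good cells. It depends on $P$ and is not observed. A good cell acts much like a regeneration.

\begin{lem}\label{lem_dec}
Let $B_1<D_1<B_2<\dots<D_{d-1}<B_d$ be cells of arbitrary levels. Let $X^{(1)},\dots,X^{(d)}$ be independent copies of the chain. For every measurable $\Phi\ge0$,
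\[
 \Ex\,\Phi(X_{B_1},\dots,X_{B_d})\,\Ind(D_1,\dots,D_{d-1}\in\Gf)
 \le2^{d-1}\,\Ex\,\Phi\big(X^{(1)}_{B_1},\dots,X^{(d)}_{B_d}\big).
\]
\end{lem}

\begin{proof}
Write $D_1=\{s,\dots,s+2h-1\}$, $U=(X_i)_{i\le s}$ and $V=(X_i)_{i\ge s+h}$. Given $(X_s,X_{s+h})=(x,y)$, the variables $U$ and $V$ are independent. The law of $U$ then depends only on $x$ and that of $V$ only on $y$. By the definition of $G_h$, the law of $(U,V)$ restricted to $\{D_1\in\Gf\}$ is at most $2\,{\rm Law}(U)\otimes{\rm Law}(V)$. Now $X_{B_1}$ is a function of $U$. The remaining segments and indicators are functions of the stationary chain $V$. Induction on $d$ completes the proof.
\end{proof}

A family of cells is \emph{admissible} if, for each $j=1,\dots,J$, it omits at most $2^{j-1}$ of the $2^{j+3}$ cells of level $j$. Let $\Omega$ be the event that $\Gf$ is admissible.

\begin{lem}\label{lem_adm}
Under Assumption \ref{as_mix}, if $n\ge Crt$ then $\Pr(\Omega^c)\le e^{-n/(65t)}$.
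\end{lem}

\begin{proof}
Fix $j$ and put $m=2^{j-1}$ and $h=n/2^{j+4}$. There are $16m$ cells of level $j$, each of length $2h$, and $mh=n/32$. Let $Q(x,{\rm d}y):=P^h(x,{\rm d}y)\,\Ind((x,y)\notin G_h)$. Then $\|Q\|_2\le1$. Since $0\le Q1\le1$, \eqref{eq_bad} gives $\|Q1\|_2^2\le2b_h$. For $g\ge h$ we write $P^g=\pi+(P^g-\pi)$ and obtain
\[
 \|QP^g\|_2\le\|Q1\|_2+\rho_g\le\sqrt{2b_h}+e^{1-h/t}\le6e^{-h/(2t)} .
\]
The probability that $m$ specified cells of level $j$ are all bad has the form $\pi(QP^{g_1}\cdots QP^{g_m}1)$ with all $g_i\ge h$. So the probability that level $j$ has at least $m$ bad cells is at most
\[
 \binom{16m}{m}6^me^{-mh/(2t)}\le(96e)^me^{-n/(64t)}\le e^{6r-n/(64t)},
\]
because $m<r$. Summing over the $J\le e^r$ levels gives $e^{7r-n/(64t)}\le e^{-n/(65t)}$.
\end{proof}

\section{Construction of the estimator}\label{sec_constr}

Nothing in this section depends on $P$, $\pi$ or $t$.

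\subsection{Signed exchangeable weights}

We need the analogue of \eqref{eq_three} for every $r$. Let $\|\mu\|_1$ denote the sum of the absolute values of the weights of a signed measure $\mu$. Put $I_j:=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$.

\begin{lem}\label{lem_weights}
There exist signed measures $\mu_d$, $d\ge1$, on $d$-tuples of distinct positive integers, invariant under permutations of the coordinates, such that:
\begin{enumerate}
\item[(i)] $\mu_1$ is the unit mass at $1$, and summing out one coordinate of $\mu_d$ gives $\mu_{d-1}$;
\item[(ii)] if $d\le2^j$, then $\mu_d$ is carried by tuples with all entries less than $2^{j+1}$;
\item[(iii)] $\|\mu_d\|_1\le27^{d-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu_0$ be the unit mass at the empty tuple. Suppose that $\mu_0,\dots,\mu_a$ have been constructed, where $a=2^{j-1}$, and that $\|\mu_a\|_1\le3^{2a-2}$. This is the case for $a=1$. These measures use only integers less than $2^j$. For $0\le k\le2a=|I_j|$ let $u_k$ be the uniform distribution on $k$-tuples of distinct elements of $I_j$.

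To a homogeneous polynomial $p(x,y)=\sum_{k\le\min(a,d)}c_kx^ky^{d-k}$ of degree $d\le2a$ we assign the signed measure
\[
 [p]:=\sum_kc_k\,{\rm Sym}(\mu_k\otimes u_{d-k}),
\]
where ${\rm Sym}$ averages over permutations of the coordinates. It is carried by tuples of distinct integers less than $2^{j+1}$. Summing out one coordinate of ${\rm Sym}(\mu_k\otimes u_{d-k})$ gives
\[
 \frac kd\,{\rm Sym}(\mu_{k-1}\otimes u_{d-k})+\frac{d-k}d\,{\rm Sym}(\mu_k\otimes u_{d-k-1}).
\]
Thus this operation maps $[p]$ to $[d^{-1}(\partial_x+\partial_y)p]$. Consider the Taylor polynomial of $x^d$ at $y$, of order $a$:
\[
 p_d(x,y):=\sum_{i=0}^{\min(a,d)}\binom di(x-y)^iy^{d-i}.
\]
We have $(\partial_x+\partial_y)p_d=d\,p_{d-1}$ and $p_a=x^a$. Therefore the measures $\mu_d:=[p_d]$, $a<d\le2a$, satisfy (i) and (ii).

The absolute values of the coefficients of $p_d$ add up to at most $\sum_i\binom di2^i=3^d$. By (i), $\|\mu_k\|_1\le\|\mu_a\|_1$ for $k\le a$. Hence $\|\mu_d\|_1\le3^{d+2a-2}$. For $d=2a$ this is the next induction hypothesis. It also implies (iii), because $a\le d-1$.
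\end{proof}

For $d=2$ the polynomial is $2xy-y^2$, and we recover \eqref{eq_three}.

\subsection{Sampling times}

Let $\Cf$ be the intersection of two admissible families, so that it omits at most $2^j$ cells of level $j$. We think of $\Cf$ as a list of cells guessed to be good. We define auxiliary random times $S_k$, $1\le k<2^{J+1}$, recursively.

The time $S_1$ is uniform on $\{0,\dots,n-1\}$. Let $k\in I_j$ with $j\ge1$. Call a cell of level $j$ \emph{available} if it has two neighbours of level $j$, both neighbours belong to $\Cf$, and none of these three cells contains any of $S_1,\dots,S_{k-1}$. The number of unavailable cells is at most
\[
 2+2\cdot2^j+3(2^{j+1}-2)<2^{j+3},
\]
so an available cell exists. Let $S_k$ be uniform on the leftmost one. We write $\mathsf E_\Cf$ for the expectation over these times, with the trajectory held fixed.

Say that cells $B_1<\dots<B_d$ of level $j$ are \emph{separated by $\Cf$} if there are cells $D_1,\dots,D_{d-1}\in\Cf$, of levels at most $j$, with $B_i<D_i<B_{i+1}$ for every $i$.

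\begin{lem}\label{lem_times}
Let $1\le j\le J$ and let $k_1,\dots,k_d$ be distinct integers in $[1,2^{j+1})$. The law of $(S_{k_1},\dots,S_{k_d})$ is a mixture of uniform distributions on products of $d$ distinct cells of level $j$ which, arranged in increasing order, are separated by $\Cf$.
\end{lem}

\begin{proof}
For $k<2^{j+1}$, the time $S_k$ is uniform on a union of cells of level $j$. This union depends on the earlier times only through the cells of level $j$ that contain them. So the joint probability mass function of $(S_k)_{k<2^{j+1}}$ is constant on each product of cells of level $j$. The same is true of its marginals.

Now take $k'<k<2^{j+1}$, with $k\in I_i$. Then $1\le i\le j$. The time $S_{k'}$ lies neither in the cell of level $i$ containing $S_k$ nor in its neighbours. One of these neighbours, which is in $\Cf$, therefore lies between the cells of level $i$ containing $S_{k'}$ and $S_k$. It also lies between the corresponding cells of level $j$, since these are contained in those of level $i$. Apply this to each pair of consecutive times among $S_{k_1},\dots,S_{k_d}$.
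\end{proof}

\subsection{The choice of a family}

For $\Cf$ as above put
\begin{equation}\label{eq_estC}
 \hth(\Cf):=\sum_{k_1,\dots,k_r}\mu_r(k_1,\dots,k_r)\;\mathsf E_\Cf\,F\big(X_{S_{k_1}},\dots,X_{S_{k_r}}\big).
\end{equation}
This is a finite linear combination of values of $F$ at observed states. We choose the guess which is least affected by deleting further cells. Let $\hat\Cf$ minimize
\begin{equation}\label{eq_diam}
 {\rm diam}\,\big\{\hth(\Cf\cap\Cf'):\ \Cf'\text{ admissible}\big\}
\end{equation}
over all admissible $\Cf$, with ties broken in a fixed order. The estimator is
\[
 \hth_n:=\hth(\hat\Cf).
\]
If $r=1$ there are no cells, and $\hth_n$ is the ergodic average of $F$.

\section{General results}\label{sec_general}

Define the influence function of $\theta$ and its ergodic average by
\[
 \psi(x):=\sum_{k=1}^r\Big(\Ex[F(Z_1,\dots,Z_r)\mid Z_k=x]-\theta\Big),
 \qquad\bar\psi_n:=\frac1n\sum_{i=0}^{n-1}\psi(X_i).
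\]
Let $\sigma_{\rm as}^2(\psi):=\lim_nn\,\Ex|\bar\psi_n|^2$ be the asymptotic variance. The function $\psi$ depends on $\pi$ and is unknown. Our main result says that the error of $\hth_n$ is nevertheless equal to $\bar\psi_n$ up to a remainder of second order.

\begin{thm}\label{th_main}
Suppose that Assumption \ref{as_mix} holds, $\sigma_F^2<\infty$ and $n\ge Crt$. Then the event $\Omega$ has probability at least $1-e^{-n/(65t)}$, and
\[
 \Ex\,\big|\hth_n-\theta-\bar\psi_n\big|^2\,\Ind(\Omega)\le\sigma_F^2\Big(\frac{Crt}{n}\Big)^2 .
\]
\end{thm}

\begin{cor}\label{cor_main}
Under the assumptions of Theorem \ref{th_main}, for every $\eps>0$,
\begin{equation}\label{eq_prob}
 \Pr(|\hth_n-\theta|\ge\eps)\le3C\,\frac{rt\,\sigma_F^2}{n\eps^2}+e^{-n/(65t)} .
\end{equation}
If $|F|\le1$ and $\tilde\theta_n$ is the projection of $\hth_n$ onto the unit ball of $\Hb$, then
\begin{equation}\label{eq_mse}
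 \big(\Ex|\tilde\theta_n-\theta|^2\big)^{1/2}\le\frac{\sigma_{\rm as}(\psi)}{\sqrt n}
 +\frac{2Crt\,\sigma_F}{n}+2e^{-n/(130t)} .
\end{equation}
\end{cor}

\begin{rem}
As in the bound of \cite{LMN} for $r=1$, the leading term in \eqref{eq_mse} is given by the asymptotic variance, with constant one. The estimator uses the trajectory only through values of $F$, so it also applies when only a function of the state is observed. If the chain starts from a distribution $\xi$ and the first $k$ steps are discarded, then \eqref{eq_prob} holds with $\|\xi P^k-\pi\|_\tv$ added to the right hand side.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th_main}]
The bound on $\Pr(\Omega)$ is Lemma \ref{lem_adm}. Symmetrizing $F$ does not change $\theta$, $\psi$ or \eqref{eq_estC}, and does not increase $\sigma_F^2$. So we assume that $F$ is symmetric. Let $F_1,\dots,F_r$ be its Hoeffding components (see the Appendix). Then $\psi=rF_1$, and the numbers $v_d:=\binom rd\|F_d\|_2^2$ add up to $\sigma_F^2$.

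We first bound the error for all correct guesses at once. Substitute the decomposition \eqref{eq_hoeff} into \eqref{eq_estC}. By symmetry and Lemma \ref{lem_weights}(i), $\mu_r$ has total mass one and each of its $d$-dimensional marginals is $\mu_d$. The term of degree one is $r\,\mathsf E_\Cf F_1(X_{S_1})=\bar\psi_n$, whatever $\Cf$ is. Hence
\begin{equation}\label{eq_expand}
 \hth(\Cf)-\theta-\bar\psi_n=\sum_{d=2}^r\binom rd\sum_{k_1,\dots,k_d}\mu_d(k_1,\dots,k_d)\;
 \mathsf E_\Cf\,F_d\big(X_{S_{k_1}},\dots,X_{S_{k_d}}\big).
\end{equation}
For $2\le d\le r$ let $j=\lceil\log_2d\rceil$. For cells $B_1<\dots<B_d$ of level $j$, denote by $\bar F_d(B_1,\dots,B_d)$ the average of $F_d(X_{i_1},\dots,X_{i_d})$ over $(i_1,\dots,i_d)\in B_1\times\dots\times B_d$. Define
\[
 Y_d:=\max\big\{|\bar F_d(B_1,\dots,B_d)|:\ B_1<\dots<B_d\text{ of level $j$, separated by }\Gf\big\},
\]
where $\max\emptyset=0$. If $\Cf\subseteq\Gf$, then by Lemmas \ref{lem_weights}(ii) and \ref{lem_times} each expectation of degree $d$ that occurs in \eqref{eq_expand} has norm at most $Y_d$. With Lemma \ref{lem_weights}(iii) we obtain, for every trajectory,
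\begin{equation}\label{eq_R}
 |\hth(\Cf)-\theta-\bar\psi_n|\le R:=\sum_{d=2}^r\binom rd27^{d-1}Y_d
 \qquad\text{whenever }\Cf\subseteq\Gf .
\end{equation}

We turn to the selected family. On $\Omega$ the family $\Gf$ is admissible, and by \eqref{eq_R} its diameter \eqref{eq_diam} is at most $2R$. The diameter of $\hat\Cf$ is therefore at most $2R$ too. Taking $\Cf'=\hat\Cf$ and $\Cf'=\Gf$ in \eqref{eq_diam} gives $|\hth_n-\hth(\hat\Cf\cap\Gf)|\le2R$. Since \eqref{eq_R} applies to $\hat\Cf\cap\Gf$, we conclude that
\begin{equation}\label{eq_3R}
 |\hth_n-\theta-\bar\psi_n|\le3R\qquad\text{on }\Omega .
\end{equation}

It remains to bound $\Ex R^2$. Fix $d\ge2$ and let $M=2^{j+3}$ be the number of cells of level $j$. Since $2^{j-1}<d$, we have $M\le16(d-1)$. Suppose for a moment that the segments $X_{B_1},\dots,X_{B_d}$ are replaced by independent stationary ones. The function $F_d$ has mean zero in each variable, so we can apply \eqref{eq_var} with $\ell=n/M$ to one segment at a time, conditionally on the others. This bounds the second moment of $\bar F_d(B_1,\dots,B_d)$ by $(5tM/n)^d\|F_d\|_2^2$.

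We now bound $Y_d^2$ by a sum over all choices of $B_1,\dots,B_d$ and of the separating cells, and apply Lemma \ref{lem_dec} to each term. There are fewer than $2M$ cells of levels at most $j$. Therefore
\[
 \Ex Y_d^2\le\binom Md\binom{2M}{d-1}2^{d-1}\Big(\frac{5tM}{n}\Big)^d\|F_d\|_2^2 .
\]
The inequality $\binom ak\le(ea/k)^k$ gives
\[
 \binom Md\le(16e)^d,\qquad\binom{2M}{d-1}\le(32e)^{d-1},\qquad
 \binom rd\Big(\frac{5tM}n\Big)^d\le\Big(\frac{80e\,rt}n\Big)^d .
\]
Put $A:=27^2\cdot64e$ and $q:=1280e^2A\,rt/n$. The last two displays yield
\[
 \Ex\Big[\binom rd27^{d-1}Y_d\Big]^2\le\frac{v_d\,q^d}{A}.
\]
Since $1280e^2A<2^{31}$, we have $q\le Crt/(2n)\le1/2$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
 \Ex R^2\le\frac1A\Big(\sum_{d=2}^r\sqrt{v_dq^d}\Big)^2\le\frac{\sigma_F^2}A\sum_{d\ge2}q^d\le\frac{2\sigma_F^2q^2}{A}.
\]
As $A>18$, the theorem follows from \eqref{eq_3R}.
\end{proof}

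\begin{proof}[Proof of Corollary \ref{cor_main}]
We have $\|\psi\|_2^2=rv_1\le r\sigma_F^2$, so $\Ex|\bar\psi_n|^2\le5rt\sigma_F^2/n$ by \eqref{eq_var}. Since $Crt/n\le1$, Theorem \ref{th_main} gives
\[
 \Ex|\hth_n-\theta|^2\,\Ind(\Omega)\le(10+2C)\,rt\sigma_F^2/n .
\]
Chebyshev's inequality implies \eqref{eq_prob}.

To prove \eqref{eq_mse} let $g:=\sum_{k\ge0}P^k\psi$. Then $\|g\|_2\le3t\sqrt r\,\sigma_F$ and
\[
 n\bar\psi_n=\sum_{i=1}^n\big(g(X_i)-Pg(X_{i-1})\big)+g(X_0)-g(X_n).
\]
The summands are stationary martingale differences with second moment $\sigma_{\rm as}^2(\psi)$. Hence $\|\bar\psi_n\|_2\le\sigma_{\rm as}(\psi)/\sqrt n+6rt\sigma_F/n$. Finally, $|\tilde\theta_n-\theta|\le|\hth_n-\theta|\,\Ind(\Omega)+2\,\Ind(\Omega^c)$, and we apply Theorem \ref{th_main} and the triangle inequality.
\end{proof}

\section{Tests and confidence sets}\label{sec_conf}

We now take for $F$ a procedure designed for independent data. Let $\Pi_0$ and $\Pi_1$ be arbitrary sets of distributions on $\X$. A test $\varphi:\X^r\to[0,1]$ has \emph{errors at most $\alpha$} if $\pi^{\otimes r}\varphi\le\alpha$ for $\pi\in\Pi_0$ and $\pi^{\otimes r}\varphi\ge1-\alpha$ for $\pi\in\Pi_1$.

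\begin{thm}\label{th_test}
Suppose that some test based on $r$ independent draws has errors at most $\alpha\in(0,1/3]$. Then there is a test based on $X_0,\dots,X_{n-1}$ whose error probability is at most
\begin{equation}\label{eq_test}
 108\,C\,\frac{rt}{n}\,\alpha+e^{-n/(65t)}
\end{equation}
for every chain that satisfies Assumption \ref{as_mix} with $n\ge Crt$ and $\pi\in\Pi_0\cup\Pi_1$. In particular, its error probability is at most $\alpha$ if $n\ge t\max\{216\,Cr,\ 65\ln(2/\alpha)\}$.
\end{thm}

\begin{proof}
Take $F=\varphi$ and decide for $\Pi_1$ if $\hth_n\ge1/2$. A wrong decision implies $|\hth_n-\theta|\ge1/6$. Also $\sigma_F^2\le\theta(1-\theta)\le\alpha$. Apply \eqref{eq_prob}.
\end{proof}

Next, let $\vartheta(\pi)$, $\pi\in\Pi$, be an arbitrary parameter with values in a subset $\Theta$ of a separable Hilbert space. This includes real functionals, discrete parameters, and densities with the $L^2$ or Hellinger distance.

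\begin{thm}\label{th_est}
Let $\eps>0$. Suppose that $T:\X^r\to\Theta$ satisfies $\pi^{\otimes r}(|T-\vartheta(\pi)|\le\eps)\ge3/4$ for all $\pi\in\Pi$. Then there is an estimator $\hat\vartheta$ based on $X_0,\dots,X_{n-1}$ such that
\[
 \Pr\big(|\hat\vartheta-\vartheta(\pi)|\le3\eps\big)\ge9/10
\]
for every chain that satisfies Assumption \ref{as_mix} with $n\ge10^5Crt$ and $\pi\in\Pi$.
\end{thm}

\begin{proof}
The kernel $\kappa(a,b)=\exp(-|a-b|^2/(4\eps^2))$ is positive definite on every Hilbert space \cite{Sch}. So $\kappa(a,b)=\langle\phi(a),\phi(b)\rangle$ for a continuous map $\phi$ from $\Theta$ to the unit sphere of a separable Hilbert space. Take $F=\phi\circ T$, so that $\sigma_F^2\le1$. The function $g(b):=\langle\theta,\phi(b)\rangle=\pi^{\otimes r}\kappa(T,b)$ satisfies
\[
 g(\vartheta(\pi))\ge\tfrac34e^{-1/4}>0.58,\qquad
 g(b)\le\tfrac14+\tfrac34e^{-1}<0.53\quad\text{if }|b-\vartheta(\pi)|>3\eps .
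\]
Let $\hat\vartheta$ be the first point of a fixed dense sequence in $\Theta$ at which $\langle\hth_n,\phi(\cdot)\rangle$ is within $0.01$ of its supremum. If $|\hth_n-\theta|<0.02$, then $g(\hat\vartheta)\ge g(\vartheta(\pi))-0.05>0.53$, and so $|\hat\vartheta-\vartheta(\pi)|\le3\eps$. By \eqref{eq_prob}, the probability that $|\hth_n-\theta|\ge0.02$ is at most $0.075+e^{-n/(65t)}\le0.1$.
\end{proof}

For a real parameter, the median trick \cite{JVV,LMN} then raises the confidence. The median of an odd number $l$ of independent copies of $\hat\vartheta$ errs by more than $3\eps$ with probability at most $\frac12(3/5)^l$.

The logarithm can be all that is at stake. On a space of $k$ points, the entropy of $\pi$ can be estimated to any fixed precision from $O(k/\log k)$ independent draws \cite{VV,WY}, whereas the plug-in estimator needs order $k$. Thinning gives a run length of order $tk$, and the whole gain is lost. Theorem \ref{th_est} gives $O(tk/\log k)$ with no further analysis of the problem.

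We do not know whether Theorem \ref{th_est} holds for parameters in an arbitrary metric space.

\section{Doeblin Chains}\label{sec_doeblin}

Under \eqref{eq_doeblin} we have $b_k\le(1-\beta)^k$. For $\rho_k$ we use the argument of \cite[Section 5]{LMN}. Let $E$ be the event that the split chain does not regenerate at times $1,\dots,k$. It is independent of $X_0$, and given $E^c$ the states $X_0$ and $X_k$ are independent. So, if $\pi g=0$,
\[
 |\Ex g(X_0)f(X_k)|=|\Ex g(X_0)\Ind(E)f(X_k)|\le(1-\beta)^{k/2}\|g\|_2\|f\|_2 .
\]
Thus Assumption \ref{as_mix} holds with $t=2/\beta$.

More generally, let $\delta_k:=\sup_x\|P^k(x,\cdot)-\pi\|_\tv$ and suppose that $t_{\rm mix}:=\min\{k\ge1:\delta_k\le1/4\}$ is finite. Then $b_k\le\delta_k\le2^{1-k/t_{\rm mix}}$, and $\rho_k\le2\sqrt{\delta_k}$ by interpolation between $L^1$ and $L^\infty$. Using $\min(1,x)\le x^{3/4}$ we see that Assumption \ref{as_mix} holds with $t=4t_{\rm mix}$. Our results therefore apply to all uniformly ergodic chains.

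\subsection{The run length needed for a testing problem}

Fix $\Pi_0$ and $\Pi_1$. Let $r^*\ge1$ be the least number of independent draws for which some test has errors at most $1/3$. Let $n^*$ be the least run length for which some test has errors at most $1/4$, uniformly over stationary chains which satisfy \eqref{eq_doeblin} for some $\nu$ and have $\pi\in\Pi_0\cup\Pi_1$. Regenerations are not observed.

\begin{thm}\label{th_equiv}
For every testing problem and every $\beta\in(0,1]$,
\[
 \frac{r^*-1}{12\beta}\le n^*\le\frac{433\,C\,r^*}{\beta}.
\]
\end{thm}

\begin{proof}
For the upper bound use \eqref{eq_test} with $\alpha=1/3$, $t=2/\beta$ and the least multiple $n$ of $2^{J+4}$ such that $n\ge432\,Cr^*/\beta$.

For the lower bound consider $P(x,\cdot)=\beta\pi+(1-\beta)\delta_x$. A run of length $n$ can be generated from $1+N$ independent draws, where $N$ is binomial with parameters $n-1$ and $\beta$. By Markov's inequality, $\Pr(N>12\beta n)\le1/12$. A test with errors at most $1/4$ for the run thus yields a randomized test with errors at most $1/3$ for $1+\lfloor12\beta n\rfloor$ draws.
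\end{proof}

\subsection{Extracting a sample, and the number of evaluations}

One might try to prove Theorem \ref{th_equiv} by extracting a nearly independent sample from the run, or by evaluating $F$ on a moderate number of tuples. Both are impossible. For $r\ge2$ and $\beta\in(0,1)$ put
\[
 \lambda:=(r-1)(1-\beta)^{n/(r-1)} .
\]

\begin{prop}\label{prop_lower}
Consider randomized algorithms which observe $X_0,\dots,X_{n-1}$ and must work for all stationary reversible chains on $[0,1]$ that satisfy \eqref{eq_doeblin}.
\begin{enumerate}
\item[(i)] If the output has a law within total variation distance $1/2$ of $\pi^{\otimes r}$, then
\[
 n\ge\frac{(r-1)\ln(r-1)}{-\ln(1-\beta)} .
\]
\item[(ii)] Suppose that the algorithm has access to $F$ only through at most $N$ evaluations, and that $\Pr(|\hth-\theta|\le1/3)\ge3/4$ for every Borel $F:[0,1]^r\to\{0,1\}$. Then $N\ge e^{\lambda}/2$.
\end{enumerate}
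\end{prop}

If $\beta\le1/2$ and $n\le K(r-1)/\beta$, then $\lambda\ge4^{-K}(r-1)$. So any estimator which satisfies \eqref{eq_intro} and treats $F$ as a black box needs exponentially many evaluations when $n$ is of order $r/\beta$. Polynomially many evaluations require $n$ of order $\beta^{-1}r\log r$, which is the cost of thinning.

\begin{proof}
Arrange $M^2$ labels, drawn independently and uniformly from $[0,1]$, in an $M\times M$ array. Given the labels, let $\pi$ be uniform on them. From a label, the chain regenerates from $\pi$ with probability $\beta$, and otherwise moves to a uniform label in the same row. From any other point it jumps to $\pi$. This chain is reversible and satisfies \eqref{eq_doeblin}. Let $\Delta$ be the set of $r$-tuples of labels from distinct rows. Then $\pi^{\otimes r}(\Delta)\ge1-r^2/M$.

Let $W_1,\dots,W_N\in[0,1]^r$ be functions of the trajectory and of independent randomness. We claim that, on average over the labels,
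\begin{equation}\label{eq_claim}
 \Pr(W_s\in\Delta\text{ for some }s\le N)\le Ne^{-\lambda}+n^2/M .
\end{equation}
First generate the path of positions in the array, together with its regenerations. Take independent uniform variables $U_0,\dots,U_{n-1}$. Give the label $U_i$ to a position first visited at time $i$, and give fresh labels to the unvisited positions. The columns visited are i.i.d., so with probability at least $1-n^2/M$ no position is repeated and $X_i=U_i$ for all $i$.

It now suffices to show that a tuple $W$ computed from $(U_i)$ satisfies $\Pr(W\in\Delta,\text{ no repetition})\le e^{-\lambda}$. Such a tuple is independent of the path and of the fresh labels. On this event it must almost surely consist of $r$ distinct variables $U_i$, with a regeneration in each of the $r-1$ gaps between their indices. If the gaps have lengths $g_k$, the latter has probability
\[
 \prod_{k=1}^{r-1}\big(1-(1-\beta)^{g_k}\big)\le\exp\Big(-\sum_{k=1}^{r-1}(1-\beta)^{g_k}\Big)\le e^{-\lambda},
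\]
by convexity and $\sum_kg_k\le n$. This proves \eqref{eq_claim}.

In case (i) the output lies in $\Delta$ with probability at least $1/2-r^2/M$. Take $N=1$ in \eqref{eq_claim} and let $M\to\infty$. We get $\lambda\le\ln2<1$, which gives the assertion.

In case (ii) run the algorithm on $F=0$ and on $F=\Ind_\Delta$, with the same trajectory and the same randomness. The queries $W_1,\dots,W_N$ of the first run satisfy \eqref{eq_claim}. The two runs coincide unless one of these queries lies in $\Delta$. For large $M$ the two values of $\theta$ differ by more than $2/3$, so the runs must differ with probability at least $1/2$. Letting $M\to\infty$ gives $Ne^{-\lambda}\ge1/2$.
\end{proof}

By \eqref{eq_claim} with $N=1$, the ordinary $U$-statistic with kernel $\Ind_\Delta$ has expectation at most $e^{-\lambda}+n^2/M$, although $\theta$ is close to one. So it also fails when $n$ is of order $r/\beta$.

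\section{A Geometric Drift Condition}\label{sec_drift}

Suppose that the chain is irreducible and aperiodic and satisfies a geometric drift condition towards a small set, with drift function $V$, as in \cite[Section 6]{LMN}. Then $\pi V<\infty$ and $\|P^k(x,\cdot)-\pi\|_\tv\le HV(x)\gamma^k$ for some $H<\infty$ and $\gamma\in(0,1)$ \cite[Theorem 15.0.1]{MT}. Computable constants are given in \cite{Bax}. In particular $b_k\le H\pi(V)\gamma^k$.

Let the chain also be reversible. For bounded centred $f$ we have $\pi(fP^{2k}f)=O(\gamma^{2k})$, so the spectral measure of $f$ is carried by $[-\gamma,\gamma]$. Hence $\rho_k\le\gamma^k$, cf.\ \cite{RR}. Since $\min(1,x)\le x^{1/s}$ for $s\ge1$, Assumption \ref{as_mix} holds with
\[
 t=\max\Big\{1,\ \frac{\max\{1,\ln(H\pi V)\}}{\ln(1/\gamma)}\Big\}.
\]
The results of Sections \ref{sec_general} and \ref{sec_conf} thus cover all reversible geometrically ergodic chains, although the perfect sampler of \cite{LMN} does not apply to them in general.

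Without reversibility the drift condition does not suffice, even if regenerations are observed. The next example also shows that the bound on $\rho_k$ cannot be removed from Assumption \ref{as_mix}.

\begin{ex}
Let $r$ be large, $L=\lceil\ln r\rceil$ and $p=2/(rL)$. On $\{0,1,\dots,L\}$, let the chain move from $0$ to $1$ with probability $p$ and otherwise stay at $0$. From $1$ it moves deterministically through $2,\dots,L$ and back to $0$. Put $V(0)=1$ and $V(i)=2^{L+1-i}$ for $i\ge1$. Then $PV=V/2$ off the atom $\{0\}$ and $PV(0)\le2$, so the drift constants do not depend on $r$.

We have $\pi\{0\}=(1+2/r)^{-1}$, which gives $b_k\le4/r$. Also $P^L(x,\{0\})\ge1-2/r$ for all $x$, which gives $b_k\le(2/r)^{\lfloor k/L\rfloor}$. Hence $b_k\le(4/r)^{k/(2L)}\le e^{-k/3}$ for all $k$.

Since $(1+2/r)^{-r}\le1/3$, a sample of $r$ independent draws distinguishes $\pi$ from the point mass at $0$ with errors at most $1/3$. A run of length $n$ contains a nonzero state with probability at most $2/r+np$. Distinguishing it from the constant chain with the same errors therefore requires $n\ge r\ln r/7$.
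\end{ex}

The bound on $b_k$ cannot be removed either. With a spectral gap alone, no run length depending only on $r$ and the gap suffices, even for $r=2$.

\begin{ex}
There are arbitrarily large regular graphs of a fixed degree on which simple random walk has $\rho_k\le e^{-k}$, see \cite{HLW}. Fix $n$, such a graph and $\vartheta\in\{0,1\}$. Independently for each pair of vertices $v\ne w$, draw two fair bits $s_{vw}$ and $s_{wv}$. If the distance between $v$ and $w$ is at most $n$, let them be independent. Otherwise let $s_{vw}+s_{wv}=\vartheta$ modulo $2$. When the walk is at $v$, the state is $(v,(s_{vw})_{w\ne v})$.

If the graph is large, two independent draws from $\pi$ are at distance greater than $n$ with probability close to one, and then they reveal $\vartheta$. But the vertices visited in a run of length $n$ are within distance $n$ of one another. After averaging over the bits, all observed bits are independent and fair, so the law of the run does not depend on $\vartheta$.
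\end{ex}

\section*{Appendix}

We recall the decomposition of Hoeffding \cite{Hoe}, in the form used in the proof of Theorem \ref{th_main}. Let $F:\X^r\to\Hb$ be symmetric and square integrable. For $0\le k\le r$, let $F^{(k)}(x_1,\dots,x_k)$ be the integral of $F$ over the last $r-k$ variables with respect to $\pi^{\otimes(r-k)}$, and set it equal to zero where the integral does not exist. Thus $F^{(0)}=\theta$ and $F^{(r)}=F$. Writing $x_I=(x_i)_{i\in I}$, put
\[
 F_d(x_1,\dots,x_d):=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}F^{(|I|)}(x_I).
\]
By M\"obius inversion, the identity
\begin{equation}\label{eq_hoeff}
 F(x_1,\dots,x_r)=\theta+\sum_{\emptyset\ne I\subseteq\{1,\dots,r\}}F_{|I|}(x_I)
\end{equation}
holds at \emph{every} point of $\X^r$. Each $F_d$ is symmetric and square integrable, and its integral over any one variable vanishes almost everywhere. The terms of \eqref{eq_hoeff} are therefore orthogonal under $\pi^{\otimes r}$, and
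\[
 \sigma_F^2=\sum_{d=1}^r\binom rd\|F_d\|_2^2 .
\]

\end{document}
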